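# ON THE RATES OF CONVERGENCE ATTAINABLE WITH CONTINUOUS DIRECTION FINDING MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak's axioms for nondifferentiable optimization obtain search directions from continuous set valued maps that augment the generalized gradient. It is shown that, with Armijo step sizes, the continuity axiom itself limits the speed of the resulting algorithms. For a convex function $\psi$ with a unique minimizer $\hat x$, some admissible map gives linear convergence, uniformly over nearby starting points, if and only if $\psi$ grows at least quadratically near $\hat x$ and $d\psi(\hat x;\hat x-x)^2=o(\psi(x)-\psi(\hat x))$. The second condition is also necessary and sufficient for nonconvex semi-infinite max functions with Lipschitz gradient data, under error bounds that make the method of linearizations converge linearly. For finite maxima of this kind it amounts to strict complementarity. When strict complementarity holds and $\partial\psi(\hat x)\ne\{0\}$, a linearly convergent map can be Hölder continuous with exponent $1/2$, but with no larger exponent. When it fails, the best worst case error attainable in $i$ iterations with exponent $\gamma$ is of exact order $i^{-1/\gamma}$. Semi-infinite examples exhibit the further critical exponents $1/3,\,2/5,\,3/7,\dots$

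## 0. INTRODUCTION

### 0.1. Direction Finding Maps in Engineering Design

Specifications on time and frequency responses lead designers to minimize max functions

$$\psi(x)=\max_{y\in Y}\varphi(x,y).\tag{0.1.1}$$

Steepest descent can jam on such a function, because its generalized gradient $\partial\psi(\cdot)$ jumps. Polak's remedy [Pol.1] is to regard $\partial\psi(x)$ as the bottom slice of a convex set $\bar G(x)\subset\mathbb R^{n+1}$ which varies continuously with $x$. The search direction is read off the point of $\bar G(x)$ nearest to the origin. He calls $\bar G(\cdot)$ an *augmented convergent direction finding* (a.c.d.f.) map, and proves that every such map yields a convergent algorithm. His principal example is the case $s(a)=a$ of

$$\bar G^s(x)\triangleq\operatorname{co}\big\{\big(s(\psi(x)-\varphi(x,y)),\ \nabla_x\varphi(x,y)\big)\mid y\in Y\big\},\tag{0.1.2}$$

where $s$ is continuous and strictly increasing, with $s(0)=0$. We write $\bar G_\gamma$ for the case $s(a)=a^\gamma$.

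In the nearest point problem the first coordinate is squared. In the older *method of linearizations*, due to Pshenichnyi, Pironneau and Polak, it enters linearly. Section 0.2 of [Pol.1] accepts this change for the sake of simple axioms, and anticipates little effect on performance. It is now known that the particular map $\bar G_1$ can be slow [Abb.1]. However, the axioms admit a great many maps for each $\psi$, including maps built with full knowledge of the solution. We ask how fast the best of them is.

### 0.2. The Speed Permitted by the Axioms

We use the Armijo rule, which [Pol.1] recommends for practice. By linear convergence we mean geometric decrease of the error, with constants that are uniform over nearby starting points. The main findings are as follows.

(i) For any locally Lipschitz $\psi$, linear convergence to a strict local minimizer $\hat x$ forces quadratic growth, together with

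$$\max_{\xi\in\partial\psi(\hat x)}\langle\xi,\hat x-x\rangle=o\Big(\sqrt{\psi(x)-\psi(\hat x)}\Big)\quad\text{as }x\to\hat x.\tag{0.2.1}$$

(ii) For convex functions these two conditions are also sufficient. For max functions satisfying the smoothness and error bound assumptions of Section 2.2, (0.2.1) is necessary and sufficient. One explicit map, with no parameters to tune, works whenever any map does.

(iii) Suppose, in addition to the assumptions of Section 2.2, that $\partial\psi(\hat x)\neq\{0\}$ and that the second order bound of Section 2.3 holds. That bound is automatic for finite maxima and for largest eigenvalues. Then maps with Hölder exponent $\gamma\in(0,1]$ can achieve the following.

| | Linear convergence is attainable | Best order of worst case error otherwise |
|---|---|---|
| Strict complementarity fails | for no a.c.d.f. map | $i^{-1/\gamma}$ |
| Strict complementarity holds | if and only if $\gamma\le1/2$ | $i^{-1/(2\gamma-1)}$ |

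The last order is always attained, but we prove it optimal only under the further hypotheses in Corollary 5.1. In the second row, linear convergence is obtained simply by taking square roots of the gaps in Polak's example.

The method of linearizations converges linearly on all the problems in this table. The slow rates are therefore caused by the axioms.

### 0.3. Outline and Bibliographical Notes

Section 1 gives three examples and Section 2 collects preliminary results. Section 3 characterizes linear convergence. Sections 4 and 5 give constructions and lower bounds for Hölder continuous maps. Section 6 discusses exact line search.

For convex functions, a.c.d.f. maps coincide, up to a sign, with the continuous, convex valued hypodifferentials of Demyanov; see [Dem.1] and [Dol.2, Theorem 3.1]. Dolgopolik [Dol.1] proved an $O(1/i)$ bound for hypodifferential descent on convex functions, under regularity assumptions on the map. In [Dol.2] he obtained a linear rate for exact hypodifferentials, with step sizes that are not bounded a priori.

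The closest work is that of Abbasov [Abb.1], on finite maxima of smooth, strongly convex functions. He shows that the order $1/i$ is tight for $\bar G_1$ with constant steps. He restores a global linear rate by dividing the first coordinate by a multiple of $\sqrt{\psi(x)-\psi(\hat x)}$. That scaling needs the optimal value, and its analysis assumes strict complementarity and affine independence of the active gradients. Theorem 3.2 below uses the same scaling idea, and obtains a local linear rate without these three requirements. We know of no earlier lower bound that applies to all admissible maps, nor of an earlier determination of the best rate for a given degree of continuity.

Sublinear convergence of a particular method of feasible directions goes back to [Pir.1]. For linear convergence of the method of linearizations, see [Wie.1, Dru.1]; the estimates in Section 2.2 are of the kind standard in that literature. The proof of Theorem 5.2 borrows the decomposition and the partial minimization that underlie the $\mathcal U$-Lagrangian [Lem.1].

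## 1. EXAMPLES

### 1.1. A Problem on Which Every Map Is Slow

Let $\psi(x)=\max\{\frac12x^2,\ \frac12x^2-x\}$ on $\mathbb R$, so that $\hat x=0$ and $\partial\psi(0)=[-1,0]$. Let $\bar G$ be any a.c.d.f. map and let $x\downarrow0$. The set $\bar G(x)$ contains $(0,x)$. By continuity it also contains a point $(o(1),-1+o(1))$. The segment joining these two points passes through a point $(o(x),0)$, so the search direction has length $o(x)$.

Armijo steps do not exceed one. Hence $x_{i+1}/x_i\to1$ for every small $x_0>0$. From the same points, a single unit step of the method of linearizations reaches the solution.

### 1.2. A Problem on Which the Map Matters

Let $\psi(x)=\max\{x,-x\}$. At $x>0$, the map (0.1.2) gives the direction $-s(2x)^2/(4+s(2x)^2)$. For the Lipschitz map $\bar G_1$ this is $-x^2/(1+x^2)$, and the error decays like $1/i$ (cf. [Abb.1, Proposition 1]). For $\bar G_{1/2}$ it is $-x/(2+x)$, and convergence is linear.

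### 1.3. A Semi-Infinite Family

For even $m\ge2$ and small $|x|$, let

$$\psi(x)=\max_{|y_1|\le1,\ 0\le y_2\le1}\{xy_1-y_1^m-xy_2\}=(m-1)|x/m|^{m/(m-1)}+\max\{0,-x\}.\tag{1.3.1}$$

For every $m$ we have $\partial\psi(0)=[-1,0]$, as in Section 1.1. We shall see that a linearly convergent map with Hölder exponent $\gamma>0$ exists if and only if $\gamma\le(m-2)/(2m-2)$. Thus, for semi-infinite problems, the answer is not determined by $\partial\psi(\hat x)$ alone.

## 2. PRELIMINARY RESULTS: MAPS, MAX FUNCTIONS AND COMPLEMENTARITY

Throughout, $\psi:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous, $\partial\psi$ is its Clarke generalized gradient, and $\hat x$ is a strict local minimizer. We put

$$\Delta(x)\triangleq\psi(x)-\psi(\hat x),\qquad r(x)\triangleq\|x-\hat x\|,\qquad\sigma(h)\triangleq\max_{\xi\in\partial\psi(\hat x)}\langle\xi,h\rangle\ge0 .$$

Inequalities in $x$ are asserted for $x$ near $\hat x$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the problem, the map and the algorithm parameters, but not on $x$, $y$, the starting point or the iteration number.

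### 2.1. The Algorithm

**Definition 2.1.1** ([Pol.1, Definition 5.1]). A map $\bar G$ whose values are nonempty, compact, convex subsets of $\mathbb R^{n+1}$ is an *a.c.d.f. map* for $\psi$ if

(a) it is continuous in the Hausdorff distance $d_H$;

(b) $\xi^0\ge0$ for all $\bar\xi=(\xi^0,\xi)\in\bar G(x)$;

(c) $(0,\xi)\in\bar G(x)$ if and only if $\xi\in\partial\psi(x)$.

For $\gamma\in(0,1]$, we call it *$\gamma$-Hölder* if $d_H(\bar G(x),\bar G(x'))\le C\|x-x'\|^\gamma$ for all $x,x'$ near $\hat x$. ■

We construct maps only near $\hat x$. For convex functions and max functions nothing is lost by this, because a.c.d.f. maps on overlapping balls can be joined by a partition of unity.

**Algorithm 2.1.1** ([Pol.1, Algorithm 5.2], with the step size rule (5.17d)).

*Data:* $x_0\in\mathbb R^n$; $\alpha,\beta\in(0,1)$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $\bar h(x_i)=(h^0(x_i),h(x_i))\triangleq-\operatorname{argmin}\{\|\bar\xi\|\mid\bar\xi\in\bar G(x_i)\}$.

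*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi(x_i+\lambda h(x_i))-\psi(x_i)\le-\tfrac12\alpha\lambda\|\bar h(x_i)\|^2.\tag{2.1.1}$$

*Step 3:* Set $x_{i+1}=x_i+\lambda_ih(x_i)$, increase $i$ by one and return to Step 1. ■

The nearest point satisfies

$$\langle\bar\xi,\bar h(x)\rangle\le-\|\bar h(x)\|^2\qquad\forall\,\bar\xi\in\bar G(x),\tag{2.1.2}$$

and hence Step 2 is well defined.

Since $\bar h(x)\to0$ as $x\to\hat x$, sequences which start close to $\hat x$ stay close to it. Indeed, given a small $\rho_1>0$, choose $\rho_2\in(0,\rho_1)$ so that $r(x)+\|h(x)\|\le\rho_1$ whenever $r(x)\le\rho_2$. Let $\varepsilon>0$ be the minimum of $\Delta$ on $\{\rho_2\le r\le\rho_1\}$. Then the algorithm never leaves the set $\{r<\rho_2,\ \Delta<\varepsilon\}$.

**Definition 2.1.2.** A map is *linearly convergent* if there are $C>0$ and $q\in(0,1)$ such that, for all $x_0$ near $\hat x$, we have $x_i\to\hat x$ and

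$$\Delta(x_i)\le Cq^i\Delta(x_0)\qquad\forall\,i.$$

Its *worst case error* is $E_i\triangleq\sup\{\Delta(x_i)\mid r(x_0)\le\rho\}$, where $\rho>0$ is any sufficiently small, fixed radius. Bounds on $E_i$ are asserted for large $i$. ■

### 2.2. Max Functions

**Assumption 2.2.1.** On a ball about $\hat x$, $\psi$ has the form (0.1.1), where $Y$ is a compact subset of a Euclidean space, $\varphi$ and $\nabla_x\varphi$ are continuous, and each $\nabla_x\varphi(\cdot,y)$ is Lipschitz with the same constant $L$. ■

Every convex function satisfies this with $L=0$: take the supporting affine functions at the points of a closed ball.

Let $a(x,y)\triangleq\psi(x)-\varphi(x,y)$ and $\hat Y\triangleq\{y\in Y\mid a(\hat x,y)=0\}$. By [Pol.1, Section 3], $\partial\psi(x)=\operatorname{co}\{\nabla_x\varphi(x,y)\mid a(x,y)=0\}$, and the directional derivative $d\psi(x;\cdot)$ is the support function of this set. Since the functions $a(\cdot,y)$ are uniformly Lipschitz, $\bar G_\gamma$ is a $\gamma$-Hölder a.c.d.f. map. Also, for small $d$,

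$$\psi(x+d)\ge\psi(x)-\xi^0+\langle\xi,d\rangle-\tfrac12L\|d\|^2\qquad\forall\,(\xi^0,\xi)\in\bar G_1(x).\tag{2.2.1}$$

Expanding $\varphi(\cdot,y)$ about $\hat x$, for $y\in\hat Y$, we obtain

$$\sigma(x-\hat x)\le\Delta(x)+\tfrac12Lr(x)^2,\tag{2.2.2a}$$

$$a(x,y)\le\Delta(x)+\sigma(\hat x-x)+\tfrac12Lr(x)^2\qquad\forall\,y\in\hat Y.\tag{2.2.2b}$$

The method of linearizations solves

$$\theta(x)\triangleq\min\{\xi^0+\tfrac12\|\xi\|^2\mid(\xi^0,\xi)\in\bar G_1(x)\}$$

and moves along $-g(x)$, where $(g^0(x),g(x))$ is the unique solution. Clearly $\theta(\hat x)=0$ and $\|g\|^2\le2\theta$. The optimality condition for this problem reads

$$\xi^0+\langle\xi,g(x)\rangle\ge\theta(x)+\tfrac12\|g(x)\|^2\qquad\forall\,(\xi^0,\xi)\in\bar G_1(x).\tag{2.2.3}$$

We work close enough to $\hat x$ that $2\theta(x)<1$.

**Lemma 2.2.1.** Suppose that Assumption 2.2.1 holds.

(a) The function $\theta(\cdot)$ is Lipschitz, and $g(\cdot)$ is Hölder with exponent $1/2$.

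(b) For $0\le t\le1/(1+L)$, $\psi(x-tg(x))\le\psi(x)-t\theta(x)$.

(c) If $\psi$ is convex and $\Delta\ge cr^2$, then $\Delta\le C\theta$.

**Proof.** (a) The map $\bar G_1$ is bounded and Lipschitz, so $\theta$ is Lipschitz. By (2.2.3),

$$\tfrac12\|\xi-g(x)\|^2\le\xi^0+\tfrac12\|\xi\|^2-\theta(x)\qquad\forall\,(\xi^0,\xi)\in\bar G_1(x).$$

Apply this to a point within $C\|x-x'\|$ of $(g^0(x'),g(x'))$. The right side is then at most $C\|x-x'\|$.

(b) By (2.2.3), for each $y$,

$$\varphi(x-tg,y)-\psi(x)\le-(1-t)a(x,y)-t\theta-\tfrac12t(1-Lt)\|g\|^2\le-t\theta .$$

(c) By (2.2.1), $\theta(x)\ge\psi(x)-\psi(x+d)-\frac12(L+1)\|d\|^2$. With $d=t(\hat x-x)$, convexity gives $\theta\ge t\Delta-\frac12(L+1)t^2r^2$. This is at least $t\Delta/2$ for a small fixed $t>0$. ■

**Assumption 2.2.2.** $cr(x)^2\le\Delta(x)\le C\theta(x)$. ■

By part (b), this assumption makes the iteration $x\mapsto x-g(x)/(1+L)$ converge linearly. By part (c), for convex $\psi$ it is just quadratic growth.

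**Lemma 2.2.2.** Suppose that Assumption 2.2.1 holds, that $\bar h(x)\to0$ as $x\to\hat x$, and that

$$\langle\nabla_x\varphi(x,y),h(x)\rangle\le Ca(x,y)-\tfrac34\|\bar h(x)\|^2\qquad\forall\,y\in Y.\tag{2.2.4}$$

Then $\Delta(x_{i+1})\le\Delta(x_i)-c\|\bar h(x_i)\|^2$.

**Proof.** For $\lambda\le\min\{1/C,\,1/(2L+1)\}$ and every $y$,

$$\varphi(x+\lambda h,y)-\psi(x)\le-(1-\lambda C)a(x,y)-\lambda(\tfrac34-\tfrac12L\lambda)\|\bar h\|^2\le-\tfrac12\lambda\|\bar h\|^2 .$$

Hence $\lambda_i$ is bounded away from zero, and the claim follows from (2.1.1). ■

### 2.3. Strict Complementarity

We say that *strict complementarity* holds if $0$ lies in the relative interior of $\partial\psi(\hat x)$. For finite $Y$, this means that some optimal multiplier gives positive weight to every active function. Some of our results use the following second order bound.

**Assumption 2.3.1.** $\Delta(x)\le\sigma(x-\hat x)+Cr(x)^2$. ■

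**Remark 2.3.1.** Under Assumption 2.2.1, this bound holds whenever $\nabla_x\varphi(\hat x,\cdot)$ is Lipschitz and $a(\hat x,y)\ge c\,\delta(y)^2$, where $\delta(y)\triangleq\operatorname{dist}(y,\hat Y)$. Indeed, in that case

$$\varphi(x,y)-\psi(\hat x)\le-c\delta^2+C\delta r+\sigma(x-\hat x)+\tfrac12Lr^2 ,$$

and the first two terms on the right sum to at most $Cr^2$. This covers finite $Y$, smooth responses with nondegenerate interior peaks, and the largest eigenvalue of a smooth Hermitian matrix function. ■

**Lemma 2.3.1.** Suppose that Assumptions 2.2.1 and 2.2.2 hold.

(a) Under strict complementarity, $\sigma(\hat x-x)\le C\Delta(x)$, and $a(x,y)\le C\Delta(x)$ for all $y\in\hat Y$.

(b) If strict complementarity fails and Assumption 2.3.1 holds, there is a unit vector $u$ with $\sigma(-u)>0$ and $\Delta(\hat x+tu)\le Ct^2$ for small $t>0$.

**Proof.** (a) We have $-\partial\psi(\hat x)\subset C\,\partial\psi(\hat x)$, so that $\sigma(-h)\le C\sigma(h)$ for all $h$. Now use (2.2.2a,b) and $r^2\le C\Delta$.

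(b) The origin is a relative boundary point of $\partial\psi(\hat x)$. Hence some linear function, nonconstant on $\partial\psi(\hat x)$, attains its maximum over that set at the origin [Roc.1, Corollary 11.6.2]. This gives $u$ with $\sigma(u)=0<\sigma(-u)$. Apply Assumption 2.3.1. ■

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR LINEAR CONVERGENCE

Our lower bounds for Algorithm 2.1.1 rest on one observation. Continuity keeps the generalized gradients at nearby points almost inside $\bar G(x)$, and so the search direction can have only a small positive component along any of them.

**Lemma 3.1.** Let $\bar G$ be an a.c.d.f. map, let $\xi\in\mathbb R^n$, and let $e=\operatorname{dist}((0,\xi),\bar G(x))$. Then

$$\langle\xi,h(x)\rangle\le e\|\bar h(x)\|-\|\bar h(x)\|^2.\tag{3.1}$$

Furthermore, with $\ell_k\triangleq\big[\frac2\alpha(\Delta(x_k)-\Delta(x_{k+1}))\big]^{1/2}$, Algorithm 2.1.1 satisfies

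$$\|x_{k+1}-x_k\|\le\ell_k,\tag{3.2a}$$

$$\langle\xi,x_{k+1}-x_k\rangle\le\ell_k\,d_H(\bar G(x_k),\bar G(\hat x))\qquad\forall\,\xi\in\partial\psi(\hat x).\tag{3.2b}$$

**Proof.** For (3.1), apply (2.1.2) to the point of $\bar G(x)$ nearest to $(0,\xi)$. Since $\lambda_k\le1$, (2.1.1) gives $\lambda_k\|\bar h(x_k)\|\le\ell_k$. This yields (3.2a) and, together with (3.1), also (3.2b). ■

**Theorem 3.1.** Suppose that the locally Lipschitz function $\psi$ has a linearly convergent a.c.d.f. map. Then

$$\Delta(x)\ge cr(x)^2,\tag{3.3a}$$

$$\sigma(\hat x-x)=o\big(\sqrt{\Delta(x)}\big)\quad\text{as }x\to\hat x.\tag{3.3b}$$

**Proof.** By linear convergence, $\sum_k\ell_k\le C\sqrt{\Delta(x_0)}$. Since $x_k\to\hat x$, summing (3.2a) over $k\ge i$ gives $r(x_i)\le C\sqrt{\Delta(x_0)}$ for every $i$. The case $i=0$ is (3.3a).

Next, summing (3.2b) over all $k$ and maximizing over $\xi$, we get

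$$\sigma(\hat x-x_0)\le C\sqrt{\Delta(x_0)}\ \sup_kd_H(\bar G(x_k),\bar G(\hat x)).$$

The supremum tends to zero as $x_0\to\hat x$, because $\bar G$ is continuous and $\sup_kr(x_k)\to0$. ■

For the converse, we rescale the first coordinate of $\bar G_1$ and then truncate it:

$$\bar G_*(x)\triangleq\big\{(t,\xi)\mid t\in[0,1],\ (\xi^0,\xi)\in\bar G_1(x)\text{ for some }\xi^0\le t\sqrt{\theta(x)}\big\}.\tag{3.4}$$

**Theorem 3.2.** Suppose that Assumptions 2.2.1 and 2.2.2 hold.

(a) With the map $\bar G_*$, Algorithm 2.1.1 satisfies $\Delta(x_{i+1})\le q\Delta(x_i)$ near $\hat x$, for some $q<1$.

(b) The map $\bar G_*$ meets all the requirements of Definition 2.1.1, except possibly continuity at the single point $\hat x$. It is continuous there if and only if (3.3b) holds.

Consequently, a linearly convergent a.c.d.f. map exists if and only if (3.3b) holds.

**Proof.** The sets $\bar G_*(x)$ are convex and compact, and they inherit properties (b) and (c) of Definition 2.1.1 from $\bar G_1$.

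(a) Let $x\ne\hat x$, so that $\theta=\theta(x)>0$. Since $g^0\le\theta$, the point $(g^0/\sqrt\theta,g)$ lies in $\bar G_*(x)$. Therefore

$$\|\bar h\|^2\le g^0+\|g\|^2\le2\theta<1 .$$

Thus the bound $t\le1$ is inactive at the nearest point. By convexity, $-\bar h$ remains the nearest point when that bound is dropped from (3.4). The enlarged set contains $(a(x,y)/\sqrt\theta,\nabla_x\varphi(x,y))$ for every $y$, and so (2.1.2) gives

$$\langle\nabla_x\varphi(x,y),h\rangle\le\sqrt2\,a(x,y)-\|\bar h\|^2 .$$

Hence Lemma 2.2.2 applies.

Next, the definition of $\theta$, applied to a point of $\bar G_1(x)$ which generates $-\bar h$ in (3.4), gives $\theta\le\sqrt\theta\,\|\bar h\|+\frac12\|\bar h\|^2$. It follows that $\|\bar h\|^2\ge\theta/4\ge c\Delta$, which proves (a).

(b) The map is locally bounded and has a closed graph, so it is upper semi-continuous. For lower semi-continuity, let $(t,\xi)\in\bar G_*(x)$ and let $z_k\to x$, with $z_k\ne\hat x$. It suffices to find points $(\xi_k^0,\xi_k)\in\bar G_1(z_k)$ such that

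$$\xi_k\to\xi,\qquad\limsup_k\ \xi^0_k/\sqrt{\theta(z_k)}\le t.\tag{3.5}$$

Indeed, $t_k\triangleq\max\{t,\xi_k^0/\sqrt{\theta(z_k)}\}$ then tends to $t$. If $t_k\le1$, we have $(t_k,\xi_k)\in\bar G_*(z_k)$. If $t_k>1$, we use instead the point $t_k^{-1}(t_k,\xi_k)+(1-t_k^{-1})(0,\xi_k')$, with any $\xi_k'\in\partial\psi(z_k)$. It lies in $\bar G_*(z_k)$ and has the same limit.

For $x\ne\hat x$, (3.5) follows from the continuity of $\bar G_1$ and of $\theta$, since $\theta(x)>0$. Now let $x=\hat x$ and assume (3.3b). Since $\bar G_*(\hat x)=[0,1]\times\partial\psi(\hat x)$, the vector $\xi$ is a convex combination $\sum_j\mu^j\nabla_x\varphi(\hat x,y_j)$, with $y_j\in\hat Y$. Put

$$(\xi_k^0,\xi_k)=\sum_j\mu^j\big(a(z_k,y_j),\nabla_x\varphi(z_k,y_j)\big).$$

By (2.2.2b), (3.3b) and Assumption 2.2.2, $\xi_k^0=o(\sqrt{\theta(z_k)})$. Hence (3.5) holds.

Conversely, if $\bar G_*$ is continuous at $\hat x$, then (3.3b) follows from (a) and Theorem 3.1. The last assertion also follows from Theorem 3.1. ■

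Combining Theorems 3.1 and 3.2 with Lemmas 2.2.1(c) and 2.3.1, we obtain the following.

**Corollary 3.1.** A convex function $\psi:\mathbb R^n\to\mathbb R$ with a unique minimizer has a linearly convergent a.c.d.f. map if and only if (3.3a) and (3.3b) hold. ■

**Corollary 3.2.** Under Assumptions 2.2.1, 2.2.2 and 2.3.1, a linearly convergent a.c.d.f. map exists if and only if strict complementarity holds. ■

## 4. HÖLDER CONTINUOUS MAPS I: CONSTRUCTIONS

We now prescribe the Hölder exponent $\gamma\in(0,1]$ and ask what speed is still available. The next result reduces this question to a single inequality.

**Proposition 4.1.** Suppose that Assumptions 2.2.1 and 2.2.2 hold, and that for some $\nu\in[0,1]$ and $K>0$,

$$\theta(x)-\langle\nabla_x\varphi(x,y),g(x)\rangle\le K\theta(x)^{(1-\nu)/2}\,a(x,y)^\gamma\qquad\forall\,y\in Y.\tag{4.1}$$

Then there is a $\gamma$-Hölder a.c.d.f. map for which

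$$\Delta(x_{i+1})\le\Delta(x_i)-c\Delta(x_i)^{1+\nu}.\tag{4.2}$$

This map is linearly convergent if $\nu=0$, and satisfies $E_i\le Ci^{-1/\nu}$ if $\nu>0$. When $\gamma\ge1/2$, the map $\bar G_\gamma$ has these properties.

**Proof.** Let $\bar b(x)\triangleq(K\theta^{(1-\nu)/2},g)$. By (4.1),

$$\langle\bar b,\bar\xi\rangle\ge\theta\quad\forall\,\bar\xi\in\bar G_\gamma(x),\qquad\|\bar b\|^2\le(K^2+2)\theta^{1-\nu}.\tag{4.3}$$

*Case $\gamma\ge1/2$.* We use $\bar G_\gamma$. By (4.3) and the Schwarz inequality, $\|\bar h\|^2\ge c\theta^{1+\nu}$. By (2.1.2), with $a=a(x,y)$,

$$\langle\nabla_x\varphi(x,y),h\rangle\le\|\bar h\|a^\gamma-\|\bar h\|^2\le a^{2\gamma}-\tfrac34\|\bar h\|^2 .$$

Since $a$ is bounded, $a^{2\gamma}\le Ca$. Lemma 2.2.2 and Assumption 2.2.2 now give (4.2).

*Case $\gamma<1/2$.* We adjoin one point to $\bar G_\gamma$. Let

$$\kappa=\min\Big\{\frac1{K^2+2},\ \frac1{1+L}\Big\},\qquad\tau(x)=\kappa\theta(x)^\nu,$$

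with $\tau=\kappa$ when $\nu=0$, and define

$$\bar G(x)\triangleq\operatorname{co}\big(\bar G_\gamma(x)\cup\{\tau(x)\bar b(x)\}\big).\tag{4.4}$$

The new point has a positive first coordinate for $x\ne\hat x$, and it is the origin for $x=\hat x$. Hence properties (b) and (c) of Definition 2.1.1 persist.

We claim that the new point is $\frac12$-Hölder in $x$. For its first coordinate, $\kappa K\theta^{(1+\nu)/2}$, this follows from Lemma 2.2.1(a). For the others, let primes denote values at $x'$, and suppose that $\theta\le\theta'$. Since $\|g\|\le\sqrt{2\theta}$,

$$\|(\theta')^\nu g'-\theta^\nu g\|\le\|g'-g\|+\sqrt2\big((\theta')^{\nu+1/2}-\theta^{\nu+1/2}\big)\le C\|x-x'\|^{1/2}.$$

Thus $\bar G$ is a $\gamma$-Hölder a.c.d.f. map.

By (4.3), $\langle\tau\bar b,\bar\xi\rangle\ge\tau\theta\ge\|\tau\bar b\|^2$ for all $\bar\xi\in\bar G_\gamma(x)$. So the new point is the nearest point of $\bar G(x)$, and $h=-\tau g$. By Lemma 2.2.1(b), a unit step reduces $\psi$ by at least $\tau\theta\ge\|\bar h\|^2$. That step is therefore accepted, and (4.2) follows.

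Finally, for $\nu>0$, (4.2) implies $\Delta(x_{i+1})^{-\nu}\ge\Delta(x_i)^{-\nu}+c\nu$ as long as the errors are nonzero. This gives the bound on $E_i$. ■

**Theorem 4.1.** Suppose that Assumptions 2.2.1 and 2.2.2 hold, and that $\Delta\ge cr^p$ for some $p\in[1,2]$. For each $\gamma\in(0,1]$ there is a $\gamma$-Hölder a.c.d.f. map which is linearly convergent if $\gamma\le1-p/2$, and which otherwise satisfies

$$E_i\le C\,i^{-p/(p+2\gamma-2)}.\tag{4.5}$$

**Proof.** By Lemma 2.2.1(b) and the growth condition, both $x$ and $x-g/(1+L)$ lie within $C\Delta(x)^{1/p}$ of $\hat x$. Hence $\|g\|\le C\theta^{1/p}$, and the left side of (4.1) is at most $C\theta^{1/p}$. By (2.2.3) it is also at most $a=a(x,y)$. It is therefore at most $Ca^\gamma\theta^{(1-\gamma)/p}$. Apply Proposition 4.1 with $\nu=\max\{0,\,1-2(1-\gamma)/p\}$. ■

Under strict complementarity, the rates for $p=1$ remain available even when the growth is only quadratic.

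**Theorem 4.2.** Suppose that Assumptions 2.2.1, 2.2.2 and 2.3.1 hold, together with strict complementarity. Then $\bar G_{1/2}$ is linearly convergent. For $\gamma\in(1/2,1]$, the map $\bar G_\gamma$ satisfies $E_i\le Ci^{-1/(2\gamma-1)}$.

**Proof.** Let $x\ne\hat x$ and $a=a(x,y)$, and let $D$ denote the left side of (4.1). By the preceding proof, with $p=2$, we have $D\le\min\{a,C\sqrt\theta\}$. We shall show that

$$D\le C\sqrt{a\theta}.\tag{4.6}$$

This is clear if $a\le\theta$. It is also clear if $a\ge a_0$, where $a_0>0$ is a small constant. So let $\theta<a<a_0$, and put $t=\sqrt{a/\theta}>1$. Then $\|tg\|^2\le2a$, and hence $x-tg$ lies in the neighborhood where our assumptions apply.

For $\hat y\in\hat Y$, (2.2.3) and Lemma 2.3.1(a) give

$$-\langle\nabla_x\varphi(\hat x,\hat y),g\rangle\le a(x,\hat y)+Lr(x)\|g\|\le C\theta .$$

Thus $\sigma(-g)\le C\theta$. By Assumption 2.3.1 and (2.2.2a),

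$$\Delta(x-tg)\le\sigma(x-\hat x)+t\sigma(-g)+C(r(x)+t\|g\|)^2\le Ct^2\theta=Ca .$$

Now (2.2.1), with $d=-tg$, yields

$$-t\langle\nabla_x\varphi(x,y),g\rangle\le\Delta(x-tg)+a+La\le Ca .$$

Dividing by $t$ and adding $\theta\le\sqrt{a\theta}$, we obtain (4.6).

For $\gamma\in[1/2,1]$, it follows that

$$D\le a^{2\gamma-1}\big(C\sqrt{a\theta}\big)^{2-2\gamma}\le Ca^\gamma\theta^{1-\gamma}.$$

Apply Proposition 4.1 with $\nu=2\gamma-1$. ■

## 5. HÖLDER CONTINUOUS MAPS II: LOWER BOUNDS

The first lower bound needs neither convexity nor the max structure.

**Theorem 5.1.** Let $\psi$ be locally Lipschitz, with $\Delta\ge cr^p$ for some $p\in[1,2]$. Suppose that some unit vector $u$ satisfies

$$\sigma(-u)>0,\qquad\Delta(\hat x+tu)\le Ct^p\ \text{ for small }t>0.\tag{5.1}$$

If $\gamma>1-p/2$, then every $\gamma$-Hölder a.c.d.f. map satisfies

$$E_i\ge c\,i^{-p/(p+2\gamma-2)}.\tag{5.2}$$

**Proof.** Let $b=\sigma(-u)$, and choose $\xi\in\partial\psi(\hat x)$ with $\langle\xi,u\rangle=-b$. Start at $x_0=\hat x+tu$, with $t>0$ small. Then $\Delta(x_k)\le Ct^p$, and hence $r(x_k)\le Ct$, for all $k$.

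The sum of the $\ell_k^2$ telescopes, so the Schwarz inequality gives $\sum_{k<i}\ell_k\le C\sqrt{i\,t^p}$. Summing (3.2b), we find a constant $C_1$ such that

$$\langle\xi,x_i-\hat x\rangle\le-bt+C_1\sqrt i\ t^{\gamma+p/2}.$$

For large $i$, choose $t$ so that $C_1\sqrt i\ t^{\gamma+p/2-1}=b/2$. Then $r(x_i)\ge bt/(2\|\xi\|)$, so that $\Delta(x_i)\ge ct^p$. This is (5.2). ■

**Example 5.1.** The convex function (1.3.1) satisfies the hypotheses of both Theorem 4.1 and Theorem 5.1, with $u=1$ and $p=m/(m-1)$. Its critical exponent is therefore $1-p/2=(m-2)/(2m-2)$, as stated in Section 1.3. For $m=4,6,8,\dots$ this equals $1/3,\,2/5,\,3/7,\dots$ ■

Under strict complementarity, (5.1) cannot hold with $p=2$. In that case we compare $\bar G(x)$ with the value of $\bar G$ at a point which may be much closer to $x$ than $\hat x$ is.

**Theorem 5.2.** Suppose that Assumptions 2.2.1, 2.2.2 and 2.3.1 hold, together with strict complementarity, and that $\partial\psi(\hat x)\ne\{0\}$. Let $\bar G$ be a $\gamma$-Hölder a.c.d.f. map with $\gamma>1/2$.

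(a) The map $\bar G$ is not linearly convergent.

(b) If, in addition, $Y$ is finite, the gradients $\nabla_x\varphi(\hat x,y)$, $y\in\hat Y$, are affinely independent, and $L<2$, then $E_i\ge c\,i^{-1/(2\gamma-1)}$.

**Proof.** We may take $\hat x=0$.

(a) Let $V$ be the span of $\partial\psi(0)$, and write $x=v+w$, with $v\in V$ and $w\in V^\perp$. Strict complementarity gives $c\|v\|\le\sigma(x)\le C\|v\|$. By (2.2.2a), quadratic growth and Assumption 2.3.1, there is a $c_0>0$ such that

$$c_0(\|v\|+\|w\|^2)\le\Delta(x)\le C(\|v\|+\|w\|^2).\tag{5.3}$$

Fix $x$ near $0$, and fix $\xi\in V$ with $\|\xi\|\le c_0/2$. Minimize $\Delta(v'+w)-\langle\xi,v'\rangle$ over $v'$ in a small, fixed ball of $V$. By (5.3), this function is at least $c_0\|v'\|/2$, and at $v'=0$ it is at most $C\|w\|^2$. So a minimizer $v'$ satisfies $\|v'\|\le C\|w\|^2$, and is interior to the ball.

Put $z=v'+w$. Then $\|x-z\|\le C\Delta(x)$, by (5.3). Since $d\psi(z;d)\ge\langle\xi,d\rangle$ for all $d\in V$, the vector $\xi$ belongs to the projection of $\partial\psi(z)$ onto $V$. Thus $\xi+\eta\in\partial\psi(z)$ for some $\eta\in V^\perp$.

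For $d\in V^\perp$ with $\|d\|=\|w\|$, (2.2.1) and (5.3) give

$$\langle\eta,d\rangle\le\Delta(z+d)+\tfrac12L\|d\|^2\le C\|w\|^2 .$$

Hence $\|\eta\|\le C\|w\|$. This also holds when $w=0$, since then $z=0$ and $\eta=0$.

We now apply (3.1) to $\xi+\eta$, with $e\le C\|x-z\|^\gamma$. The result is

$$\langle\xi,h(x)\rangle\le B\|\bar h(x)\|-\|\bar h(x)\|^2,\qquad B\triangleq C\big(\|w\|+\Delta(x)^\gamma\big),$$

where $C$ does not depend on $\xi$. Taking first $\xi=0$, and then the maximum over $\xi$, we obtain

$$\|h(x)\|\le B,\qquad\|P_Vh(x)\|\le B^2/(2c_0),\tag{5.4}$$

where $P_V$ is the orthogonal projection onto $V$.

Start at $x_0=tu$, with $u$ a unit vector in $V$, so that $\Delta(x_k)\le Ct$ for all $k$. Fix $i$ and let $t\downarrow0$. By induction on $k\le i$, the first inequality in (5.4) gives $\|w_k\|=O(t^\gamma)$. The second then gives $\|v_i-tu\|=O(t^{2\gamma})=o(t)$. By (5.3),

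$$\liminf_{t\downarrow0}\ \Delta(x_i)/\Delta(x_0)\ge c,$$

with $c$ independent of $i$. This rules out linear convergence.

(b) Fix $y\in\hat Y$ with $\xi\triangleq\nabla_x\varphi(0,y)\ne0$. The differences $\varphi(\cdot,y')-\varphi(\cdot,y)$, $y'\in\hat Y\setminus\{y\}$, vanish at $0$ and have linearly independent gradients there. By Lemma 2.3.1(a), their absolute values at $x$ are at most $C\Delta(x)$. By the implicit function theorem, they have a common zero $z$ with $\|x-z\|\le C\Delta(x)$.

Because $Y$ is finite, every index in $\hat Y$ is active at $z$. In particular, $(0,\nabla_x\varphi(z,y))\in\bar G(z)$. It follows that $(0,\nabla_x\varphi(x,y))$ lies within $C\Delta(x)^\gamma$ of $\bar G(x)$. By (3.1), for $0\le\lambda\le1$,

$$\varphi(x+\lambda h,y)-\varphi(x,y)\le\lambda\big[C\Delta(x)^\gamma\|\bar h\|-(1-\tfrac12L)\|\bar h\|^2\big]\le C\Delta(x)^{2\gamma}.$$

Start at $x_0=-t\xi$, with $t>0$ small. Since $\Delta(x_k)\le Ct$ for all $k$, there is a constant $C_1$ such that

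$$\varphi(x_i,y)-\psi(0)\le-\tfrac12t\|\xi\|^2+C_1\,i\,t^{2\gamma}.$$

For large $i$, choose $t$ so that $C_1\,i\,t^{2\gamma-1}=\|\xi\|^2/4$. Then $a(x_i,y)\ge t\|\xi\|^2/4$, and Lemma 2.3.1(a) gives $\Delta(x_i)\ge ct$. This is the required bound. ■

We can now justify the table in Section 0.2.

**Corollary 5.1.** Suppose that Assumptions 2.2.1, 2.2.2 and 2.3.1 hold, that $\partial\psi(\hat x)\ne\{0\}$, and that $\gamma\in(0,1]$.

(a) If strict complementarity fails, the best order of $E_i$ among $\gamma$-Hölder a.c.d.f. maps is exactly $i^{-1/\gamma}$.

(b) If it holds, a linearly convergent $\gamma$-Hölder a.c.d.f. map exists if and only if $\gamma\le1/2$. For $\gamma>1/2$ the order $i^{-1/(2\gamma-1)}$ is attained. This order is optimal if $0\in\operatorname{int}\partial\psi(\hat x)$, or if the hypotheses of Theorem 5.2(b) hold.

**Proof.** Part (a) follows from Lemma 2.3.1(b) and from Theorems 4.1 and 5.1 with $p=2$. Part (b) follows from Theorems 4.2 and 5.2, except for optimality when $0\in\operatorname{int}\partial\psi(\hat x)$. In that case (2.2.2a) gives $\Delta\ge cr$, and Theorem 5.1 applies with $p=1$ and any $u$. ■

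## 6. EXACT LINE SEARCH

The algorithm in [Pol.1] is first stated with exact minimization along the search direction. Our lower bounds cannot be extended to all maps under that rule. The direction given by (4.4) is a positive multiple of $-g(x)$, so with exact line search this map reproduces the method of linearizations. By Lemma 2.2.1, it then converges linearly on every convex function with quadratic growth.

For the natural family (0.1.2), on the other hand, the slow rates survive exact line search. Consider the following convex functions on $\mathbb R^2$:

$$\psi_1(v,w)=\max\{0,-v\}+\tfrac12(v^2+w^2),\qquad\psi_2(v,w)=\max\{v,-v\}+\tfrac12w^2 .$$

Each is a maximum of two smooth functions and satisfies Assumptions 2.2.1, 2.2.2 and 2.3.1. Strict complementarity fails for $\psi_1$ and holds for $\psi_2$.

**Proposition 6.1.** Suppose that Step 2 of Algorithm 2.1.1 is replaced by exact line search.

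(a) For $\psi_1$, no map of the form (0.1.2) is linearly convergent, and $\bar G_\gamma$ satisfies $E_i\ge ci^{-1/\gamma}$.

(b) For $\psi_2$ and $\gamma\in(1/2,1]$, $\bar G_\gamma$ satisfies $E_i\ge ci^{-1/(2\gamma-1)}$.

**Proof.** In both cases we start with $0<v<1$ and $w\ne0$, and minimize the active smooth function along the search direction. Whenever its unique minimizer again has $v>0$, that point is also the unique minimizer of the max function along the line.

(a) The set $\bar G^s(v,w)$ is the segment from $(0,v,w)$ to $(s(v),v-1,w)$. Hence $h=-(\pi v,w)$, where $\pi=s(v)^2/(1+s(v)^2)$. With $z_k\triangleq w_k/v_k$, the line search gives

$$z_{k+1}=-\frac{\pi_k}{z_k},\qquad v_{k+1}=\frac{1-\pi_k}{1+z_{k+1}^2}\,v_k\in(0,v_k).$$

Thus $\pi_k$ decreases, and $|z_{k+2}|=|z_k|\,\pi_{k+1}/\pi_k\le|z_k|$.

Take $z_0=\sqrt{\pi_0}$. Then $z_k^2\le\pi_0$ for all $k$, and so $v_{k+1}\ge(1-2\pi_0)v_k$. If $\pi_0\le1/(4i)$, it follows that

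$$\Delta(x_i)\ge v_0^2/8\ge\Delta(x_0)/8 .$$

Since $\pi_0\to0$ as $v_0\downarrow0$, the map is not linearly convergent. For $\bar G_\gamma$, take $v_0=(4i)^{-1/(2\gamma)}$.

(b) Now $h=-(\pi,w)$, where $\pi=(2v)^{2\gamma}/(4+(2v)^{2\gamma})\le v^{2\gamma}$. As long as $v$ stays positive, the line search gives

$$w_{k+1}=-\pi_k/w_k,\qquad v_{k+1}=v_k-\pi_k-w_{k+1}^2 .$$

Take $w_0=\sqrt{\pi_0}$. As in (a), $w_k^2\le\pi_0$, so that $v_{k+1}\ge v_k-2\pi_0$. With $v_0=(4i)^{-1/(2\gamma-1)}$ we have $2i\pi_0\le v_0/2$. By induction, $v_k\ge v_0/2$ for all $k\le i$, and hence $\Delta(x_i)\ge v_0/2$. ■

## 7. CONCLUSION

Continuity of the direction finding map yields short convergence proofs, but with Armijo steps it also restricts the speed. Under the assumptions of Section 2.2, linear convergence is compatible with the axioms exactly when (0.2.1) holds. For finite maxima and largest eigenvalues this means strict complementarity, and taking square roots of the gaps is then enough. When (0.2.1) fails, linear convergence is recovered by giving up continuity of the map at the solution alone.

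Our general lower bounds concern the worst starting point, and do not exclude fast convergence of individual sequences. Under strict complementarity, we have not determined whether the order $i^{-1/(2\gamma-1)}$ remains optimal on every problem without the extra hypotheses of Corollary 5.1(b). We have also not treated the phase I - phase II maps of [Pol.1] for constrained problems.
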